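# Approximation Thresholds for Conductance in Digraphs: Expanding Symmetrizations, Hardness and Lovász Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao, Yang and Ye express digraph conductance through the symmetrized graph and a linear imbalance term, and search for locally optimal cuts. We ask which global guarantees are possible in polynomial time when the symmetrized graph is an expander. Suppose that the nontrivial eigenvalues of its random walk lie in $[-\nu,\mu]$. For weighted digraphs, and assuming $\mathrm P\ne\mathrm{NP}$, we prove that the approximation threshold is exactly $(1+\nu)/(1-\mu)$ whenever $0<9\mu/7\le\nu\le1-\mu$. If only a spectral gap $\lambda\in[0.755,1)$ is promised, the threshold is exactly $1+1/\lambda$. If only an undirected conductance $\Phi<1/2$ is promised, it is exactly $1/\Phi$. The lower bounds rest on Bonnet's recent hardness theorem for carving-width, or alternatively on the Small-Set Expansion Hypothesis. The algorithms are unconditional. With high probability they give an approximation scheme for all orientations of the random graph $G(n,p)$ with $p\ge2\ln n/n$.

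## 1. Introduction

A directed network can be well connected as an undirected graph and still have a cut that almost no arcs cross in one direction. Digraph conductance [16] measures such bottlenecks.

Let $G=(V,A)$ be a digraph with positive rational weights $w_{ij}$, without loops or isolated vertices. The degree $d_i$ is the total weight of the arcs entering or leaving $i$, and $\mathrm{Vol}(S)=\sum_{i\in S}d_i$. Write $\mathrm{cut}^+(S)$ and $\mathrm{cut}^-(S)$ for the weights leaving and entering $S$. Then
$$\varphi_D(S)=\frac{\min\{\mathrm{cut}^+(S),\mathrm{cut}^-(S)\}}{\min\{\mathrm{Vol}(S),\mathrm{Vol}(\bar S)\}},\qquad \varphi_D(G)=\min_{\emptyset\ne S\subsetneq V}\varphi_D(S).$$
The *symmetrization* of $G$ is the undirected graph with weights $w_{ij}+w_{ji}$. Its random walk is $P_{ij}=(w_{ij}+w_{ji})/d_i$. Its conductance $\Phi(G)$ is defined like $\varphi_D(G)$, with numerator $\mathrm{cut}^+(S)+\mathrm{cut}^-(S)$.

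Shao, Yang and Ye [14] derive a continuous formulation of $\varphi_D$ from the identity
$$\min\{\mathrm{cut}^+(S),\mathrm{cut}^-(S)\}=\tfrac12\big(I(\mathbf 1_S)-|J_0(\mathbf 1_S)|\big),$$
where
$$I(x)=\sum_{i\to j}w_{ij}|x_i-x_j|,\qquad J_0(x)=\sum_{i\to j}w_{ij}(x_i-x_j).$$
Here $I$ depends only on the symmetrization, and the directions enter only through the linear function $J_0$. The convergence theorem for their algorithm, DSI, concerns single-vertex moves and gives no approximation ratio. In their synthetic experiments the symmetrization is an Erdős–Rényi graph, so the directions carry all of the planted structure. This suggests a question: how well can $\varphi_D$ be approximated when the symmetrization has no sparse cut?

For general digraphs, semidefinite programming gives ratio $O(\sqrt{\log n})$ [1], and reweighted eigenvalues give a cut of conductance $O(\sqrt{\varphi_D\log(1/\varphi_D)})$ [11]. Neither bound is a constant ratio, and $\varphi_D$ can be arbitrarily small on our instances. The closest earlier tool is the balance, or asymmetric ratio, of a digraph [6, 11]. It readily gives the ratios $1/\Phi(G)$ and $2/\lambda$, where $\lambda$ is the spectral gap of $P$ (Lemma 3.2). For undirected edge expansion, Guruswami and Sinop [8] obtain $(1+\varepsilon)/\min\{1,\lambda\}$. Hardness for every constant factor is known for several undirected partitioning problems, first under the Small-Set Expansion Hypothesis [13] and recently under $\mathrm P\neq\mathrm{NP}$ [12, 5]. These hardness results do not give thresholds for classes of expanders.

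The *threshold* of a class of digraphs is the infimum of all $\rho$ for which a deterministic polynomial-time algorithm finds a set with $\varphi_D(S)\le\rho\,\varphi_D(G)$ on every $G$ in the class. For rational $0<\mu<1$ and $0<\nu\le1$, let $\mathcal G(\mu,\nu)$ be the class in which all eigenvalues of $P$, except one copy of $1$, lie in $[-\nu,\mu]$. Denote its threshold by $\rho(\mu,\nu)$. Throughout, $\lambda=1-\mu$.

**Theorem 1.1.** *The following upper bounds hold unconditionally, and the lower bounds hold if $\mathrm P\ne\mathrm{NP}$.*

1. *For all $\mu,\nu$,*
$$\frac{1+\min\{\nu,1-\mu\}}{1-\mu}\ \le\ \rho(\mu,\nu)\ \le\ \frac{1+\max\{\nu,9\mu/7\}}{1-\mu}.$$
*In particular, $\rho(\mu,\nu)=\dfrac{1+\nu}{1-\mu}$ when $9\mu/7\le\nu\le1-\mu$.*
2. *If only the spectral gap is promised, then $1+1/\lambda\le\rho(\mu,1)\le2/\lambda$. Moreover, $\rho(\mu,1)=1+1/\lambda$ when $\lambda^2+\lambda^3\ge1$, which holds for $\lambda\ge0.755$.*
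3. *For rational $0<\Phi<1/2$, the class of digraphs with $\Phi(G)\ge\Phi$ has threshold $1/\Phi$.*

The exact value in part 1 is the promised condition number of the normalized Laplacian. The most negative eigenvalue of $P$ therefore matters for digraphs, although it does not appear in the undirected bound of [8]. As $\mu\to0$, the threshold tends to $1$ when $\nu=\mu$ and to $2$ when $\nu=1$. For $\nu=\mu\le1/2$, part 1 determines $\rho-1$ within a factor $8/7$.

Section 2 proves the lower bounds, which apply to every polynomial-time refinement of DSI. They use a theorem from the preprint [5], and Remark 2.4 gives an independent basis for them. Section 3 proves the upper bounds, with one inequality deferred to the Appendix. Section 4 treats the synthetic model of [14] and compares our guarantee with local optimality.

## 2. A General Framework for Lower Bounds

We hide an arbitrary undirected graph between a group of sources and a group of sinks. The result has an expanding symmetrization and one obvious directed bottleneck. Any substantially better cut must divide the hidden graph.

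### 2.1. Bisection Oracles

For a weighted undirected graph $\Gamma$ on a set $U$, let $b_{uv}$ be the edge weights and $b(X)$ the weight of the edges leaving $X$.

**Definition 2.1.** Let $R\ge1$ and $0<\beta<1/4$. An *$(R,\beta)$-bisection oracle* is a polynomial-time algorithm whose input is $\Gamma$, a positive rational probability vector $\pi$ on $U$, and a rational $\tau>0$. Whenever some $X$ has $|\pi(X)-1/2|\le\beta$ and $b(X)\le\tau$, it returns a set $Y$ with
$$\beta<\pi(Y)<1-\beta,\qquad b(Y)\le R\tau .$$

A *carving* of $\Gamma$ is a rooted binary tree with leaf set $U$. Its width is the largest value of $b(W)$, where $W$ is the set of leaves below a node. The *carving-width* of $\Gamma$ is the least width of a carving.

**Theorem 2.2** (Bonnet [5], building on [12]). *For every fixed $r>1$, it is NP-hard to approximate the carving-width of cubic graphs within a factor $r$.*

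The next lemma adapts the classical recursion from separators to tree decompositions [4].

**Lemma 2.3.** *If an $(R,\beta)$-bisection oracle exists for some constants $R,\beta$, then $\mathrm P=\mathrm{NP}$.*

*Proof.* Let $\Gamma$ be cubic, with carving-width at most $k$.

First let $\pi$ be a probability vector with all entries at most $\beta$. In an optimal carving, repeatedly choose a lowest node whose untaken leaves have measure at least $\beta$, and take those leaves. Each step adds measure between $\beta$ and $2\beta$. After at most $1/(2\beta)$ steps, the taken set $X$ satisfies $|\pi(X)-1/2|\le\beta$. It is the union of the leaf sets of the chosen nodes, so $b(X)\le\tau:=k/(2\beta)$.

Put $L=\lceil(R+6)k/\beta^2\rceil+3$. We split any $W$ with $|W|\ge2$ and $b(W)\le L$ into two nonempty sets with boundary at most $L$. If $b(W)\le L-3$, split off one vertex. Otherwise, let $\pi_0$ be the distribution of the endpoint in $W$ of a uniformly random edge leaving $W$. Set
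$$\pi=(1-\beta/2)\pi_0+(\beta/2)\,\mathrm{unif}_U .$$
Its entries are at most $3/(L-3)+\beta/2\le\beta$, so the oracle succeeds. Its output satisfies $\beta/2<\pi_0(Y)<1-\beta/2$. Thus $W\cap Y$ and $W\setminus Y$ are nonempty, and each has boundary at most $(1-\beta/2)L+R\tau\le L$.

Starting from $W=U$, we obtain a carving of width $O(k)$. Trying $k=1,2,\dots$ and checking the result gives a constant-factor approximation. Theorem 2.2 completes the proof. ∎

**Remark 2.4.** Under the Small-Set Expansion Hypothesis, Lemma 2.3 does not need Theorem 2.2. Let $\Gamma$ have total volume $1$ and let $\pi$ be its degree vector. By [13, Theorem 3.5], with $q=2$ and $\gamma\ll\varepsilon$, the following cases are hard to distinguish:

- some set of measure $1/2$ has boundary $O(\varepsilon)$;
- every set of measure in $(\beta,1-\beta)$ has boundary $\Omega_\beta(\sqrt\varepsilon)$.

A bisection oracle distinguishes them for small $\varepsilon$.

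### 2.2. Hiding a Graph in an Expander

Fix $\mu,\nu$ and put
$$t=\min\{1,\mu+\nu\},\qquad z=\frac{\lambda}{\lambda+t},\qquad r=\lceil1/\nu\rceil+1 .$$
Given $(\Gamma,\pi)$, we build a digraph $G$ that depends on two small numbers $\zeta>0$ and $0<\alpha\le1/2$.

**Vertices.** Let $V=M\cup Z$, where $M=U\times[r]$ and $Z=Z^+\cup Z^-$. The sets $Z^\pm$ have $r$ vertices each if $t<1$, and one vertex each if $t=1$. Put $d_{(u,a)}=(1-z)\pi_u/r$, and $d_i=z/|Z|$ for $i\in Z$.

**Symmetrization.** Let $Q$ be the walk on $U$ with $Q_{uv}=\zeta b_{uv}/\pi_u$ for $u\ne v$. We take $\zeta$ small enough that every $Q_{uu}\ge1/2$. Let $Q_r$ be the walk on the loopless complete graph on $[r]$. Define $P$ as follows.

- From $M$, take a step of $Q\otimes Q_r$ with probability $\mu$. Otherwise move to a uniform vertex of $Z$.
- From $Z$, move with probability $t$ to a vertex of $M$ chosen proportionally to $d$. Otherwise move to a uniformly chosen other vertex of $Z$.

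This walk has no loops. It is reversible for $d$ because $(1-z)\lambda=zt$. Give the edge $\{i,j\}$ weight $d_iP_{ij}$. The degrees are then the numbers $d_i$.

**Directions.** Divide each edge inside $M$, $Z^+$ or $Z^-$ equally between its two directions. Direct all edges between $Z^+$ and $Z^-$ toward $Z^-$. For each remaining edge, direct a fraction $1-\alpha$ of its weight forward along $Z^+\to M\to Z^-$, and a fraction $\alpha$ backward.

For $X\subseteq U$, put $S_X=Z^+\cup(X\times[r])$.

**Lemma 2.5.** *The digraph $G$ belongs to $\mathcal G(\mu,\nu)$, and $\Phi(G)\ge z$ if $t=1$. Moreover,*
$$\mathrm{cut}^-(S_X)=\frac{\alpha zt}2+\frac{(1-z)\mu\zeta}{2}\,b(X),\tag{2.1}$$
$$\min\{\mathrm{Vol}(S_X),\mathrm{Vol}(\bar S_X)\}=\frac z2+(1-z)\min\{\pi(X),1-\pi(X)\}.\tag{2.2}$$
*Every other nonempty proper set $S$ has $\mathrm{cut}^-(S)\ge c_0\min_u\pi_u$, where $c_0>0$ depends only on $\mu,\nu$.*

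*Proof.* The spectrum of $Q$ lies in $[0,1]$. On mean-zero functions supported on $M$, the eigenvalues of $P$ therefore lie in $[-\mu/(r-1),\mu]$. On mean-zero functions supported on $Z$, the eigenvalue is $-(1-t)/(|Z|-1)$. On functions constant on each of $M$ and $Z$, the eigenvalues are $1$ and $\mu-t$. All of these except $1$ lie in $[-\nu,\mu]$.

Suppose $t=1$. If a cut separates the two vertices of $Z$, it contains one of the two edges from each vertex of $M$ to $Z$. Its weight is then at least $z/2$. Otherwise one side $S$ lies in $M$, and the weight is at least $\lambda\mathrm{Vol}(S)\ge z\mathrm{Vol}(S)$. Hence $\Phi(G)\ge z$.

The edges between $M$ and each of $Z^\pm$ have total weight $zt/2$. The backward arcs entering $S_X$ thus weigh $(\alpha zt/2)(1-\pi(X))+(\alpha zt/2)\pi(X)$. The arcs inside $M$ give the second term of (2.1). Equation (2.2) is immediate.

Call an arc *heavy* if it lies inside $Z^+$, $Z^-$ or a fiber $\{u\}\times[r]$, or if it goes from $Z^+$ to $M$ or from $M$ to $Z^-$. Heavy arcs have weight at least $c_0\min_u\pi_u$ for a suitable $c_0$. Suppose no heavy arc enters a nonempty proper set $S$. Then $S$ splits no fiber and neither of $Z^\pm$. It avoids $Z^-$, since otherwise it would be all of $V$. It contains $Z^+$, since it is nonempty. Thus $S=S_X$ for some $X$. ∎

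**Theorem 2.6.** *A polynomial-time algorithm with constant ratio $\rho<1/z$ on these digraphs yields a bisection oracle.*

*Proof.* Choose a rational $\beta\in(0,1/4)$ with
$$\rho(1+\beta)(z/2+\beta)<1/2-\beta .$$
Given $(\Gamma,\pi,\tau)$, put $\alpha=(1-z)\mu\zeta\tau/(\beta zt)$. Choose $\zeta$ of polynomial bit length, small enough that all $Q_{uu}\ge1/2$ and $\alpha\le\min\{1/2,\ c_0\min_u\pi_u\}$. With $e=\alpha zt/2$, equation (2.1) becomes
$$\mathrm{cut}^-(S_X)=e\,\big(1+\beta b(X)/\tau\big).$$
Under the promise of Definition 2.1, we have $\varphi_D(G)\le e(1+\beta)/(1/2-\beta)$. After complementing if necessary, the returned set $S$ satisfies
$$\frac{\mathrm{cut}^-(S)}{\min\{\mathrm{Vol}(S),\mathrm{Vol}(\bar S)\}}<\frac{e}{z/2+\beta}.\tag{2.3}$$
In particular, $\mathrm{cut}^-(S)<e/z<\alpha$. Lemma 2.5 gives $S=S_Y$ for some $Y$, and $b(Y)\le\tau/(\beta z)$.

Since $\mathrm{cut}^-(S_Y)\ge e$, the denominator on the left of (2.3) exceeds $z/2+\beta$. By (2.2), $\beta<\pi(Y)<1-\beta$. We have obtained a $(1/(\beta z),\beta)$-bisection oracle. ∎

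### 2.3. Applications

Since $1/z=(1+\min\{\nu,\lambda\})/\lambda$, Lemmas 2.3 and 2.5 and Theorem 2.6 give the lower bounds in parts 1 and 2 of Theorem 1.1. For part 3, take $\nu=1$ and $\lambda=\Phi/(1-\Phi)$. Then $t=1$ and $z=\Phi$.

## 3. An Iterative Algorithm

A digraph that is not strongly connected has a cut of conductance zero, which is easy to find. We therefore assume strong connectivity, and we scale the weights so that $\mathrm{Vol}(V)=1$.

Write $\mathbb E v=\sum_id_iv_i$ and $\langle u,v\rangle=\sum_id_iu_iv_i$. Norms, projections and subgradients refer to this inner product. The average $\mathbb E_{i\sim j}$ gives the ordered pair $(i,j)$ probability $w_{ij}+w_{ji}$. The spectral promise reads
$$(1+\nu)(\mathbb Ev)^2-\nu\,\mathbb Ev^2\ \le\ \mathbb E_{i\sim j}v_iv_j\ \le\ \lambda(\mathbb Ev)^2+\mu\,\mathbb Ev^2.\tag{3.1}$$

As in [14], the Lovász extensions of $\mathrm{cut}^-(S)$ and $\min\{\mathrm{Vol}(S),\mathrm{Vol}(\bar S)\}$ are
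$$F(x)=\tfrac12\big(I(x)-J_0(x)\big),\qquad N(x)=\min_m\mathbb E|x-m| .$$
For $x\in[0,1]^V$, each is the average of its set function over the threshold sets $\{i:x_i>t\}$, $t\in[0,1]$. Fix the indicator vector $\xi$ of an optimal set, with the side chosen so that $\varphi_D(G)=F(\xi)/N(\xi)$.

**Theorem 3.1.** *Fix rational $0<\mu<1$ and $\nu>0$, and consider either of the following cases.*

- *(a) $\nu\ge9\mu/7$, with $\omega=(\mu+\nu)/(1+\nu)$.*
- *(b) $\lambda^2+\lambda^3\ge1$, with $\omega=1/(1+\lambda)$.*

*For every sufficiently small fixed rational $\varepsilon>0$, Algorithm 1 below runs in polynomial time. It has ratio $1/(1-\omega)+O(\varepsilon)$ on all digraphs satisfying (3.1).*

Implied constants in this section depend only on $\mu,\nu$. Applying case (a) with $\max\{\nu,9\mu/7\}$ in place of $\nu$ gives the upper bound in part 1 of Theorem 1.1. Case (b) and Lemma 3.2 give the remaining upper bounds.

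### 3.1. Small Optimal Sets

The following bound is a direct consequence of the computability of the balance of a digraph [6, 11].

**Lemma 3.2.** *One can find in polynomial time a set $S_0$ with*
$$\frac{\varphi_D(S_0)}{\varphi_D(G)}\le\min\Big\{\frac1{\Phi(G)},\ \frac1{\lambda(1-N(\xi))}\Big\}.$$

*Proof.* Let $S_0$ minimize $F(\mathbf 1_S)/I(\mathbf 1_S)$ over nonempty proper sets, with value $r_0\le1/2$. For $r<1/2$, the function $F-rI=(1-2r)F-rJ_0$ is a directed cut function plus a linear term. Minimum cuts and binary search therefore find $S_0$.

Since $I(\mathbf 1_S)\le N(\mathbf 1_S)$, we have $\varphi_D(S_0)\le r_0$. Also $\varphi_D(G)\ge r_0I(\xi)/N(\xi)$. Finally, $I(\xi)\ge\Phi(G)N(\xi)$, and (3.1) gives $I(\xi)\ge\lambda N(\xi)(1-N(\xi))$. ∎

In both cases of Theorem 3.1, the constant $s_0=1-(1-\omega)/\lambda$ is positive. If $N(\xi)\le s_0$, then $S_0$ already has ratio at most $1/(1-\omega)$.

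### 3.2. Test Vector Selection

Put $h(a)=a(1-a)$ and $K(a,b)=\min\{a,b\}-ab$. For $x,c\in[0,1]^V$, define
$$s=\mathbb Ex,\qquad \bar s=\min\{s,1-s\},\qquad H=\mathbb E\,h(x_i),\qquad C=\mathbb E_{i\sim j}K(x_i,x_j),$$
$$W_c=\mathbb E_{i\sim j}\,c_ic_jK(x_i,x_j)-\mu\,\mathbb E\,c_i^2h(x_i).$$
In particular, $W_{\mathbf 1}=C-\mu H$. Define the *deficiency* of $x$ by
$$D=1-N(x)/\bar s,$$
with $D=0$ if $\bar s=0$. It is the fraction of the denominator that threshold rounding loses. The main inequality says that a deficiency above $\omega$ forces large covariances along the edges.

**Lemma 3.3.** *In either case of Theorem 3.1, let $x\in[0,1]^V$ be rational with $D>\omega$. Then $H\ge D\bar s/4$, and one can compute in polynomial time a rational vector $c(x)\in[0,1]^V$ with*
$$W_{c(x)}\ge\mu H\,(D/\omega-1).$$

The proof is in the Appendix. If $D\le\omega$, set $c(x)=\mathbf 1$.

To bound $W_c$ from above, fix $x,c$ and consider
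$$\Psi_c(y)=2F(y)+\mathbb E_{i\sim j}c_ic_j\big(\min\{y_i,y_j\}-2y_ix_j+x_ix_j\big)-\mu\,\mathbb E\,c_i^2\big(y_i-2x_iy_i+x_i^2\big).$$
Since $I(y)=\mathbb Ey-\mathbb E_{i\sim j}\min\{y_i,y_j\}$, this function equals a constant plus
$$\mathbb Ey-J_0(y)-\mathbb E_{i\sim j}(1-c_ic_j)\min\{y_i,y_j\}-2\,\mathbb E_{i\sim j}c_ic_jx_jy_i-\mu\,\mathbb E\,c_i^2(1-2x_i)y_i .$$
It is therefore convex. Differentiating term by term gives a subgradient $v_c$ at $y=x$ with $\|v_c\|_\infty\le1+1+2+2+1=7$.

The list $T(x)$ of *test vectors* consists of

- the vectors $c$ and $v_c/7$, for $c\in\{\mathbf 1,c(x)\}$;
- the indicator vectors of single vertices.

**Lemma 3.4.** *Suppose $F(\xi)\le\gamma$ and $|\langle v,\xi-x\rangle|\le\varepsilon^2$ for every $v\in T(x)$. Then*
$$|\bar s-N(\xi)|\le\varepsilon^2,\qquad\sum_id_i^2h(x_i)\le\varepsilon^2,$$
*and, for $c\in\{\mathbf 1,c(x)\}$,*
$$W_c\le2(\gamma-F(x))+8\varepsilon^2 .$$

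*Proof.* The test $\mathbf 1$ gives the first bound. The single-vertex tests give $d_ih(x_i)\le d_i|\xi_i-x_i|\le\varepsilon^2$, which implies the second.

Put $u_i=c_i(\xi_i-x_i)$. The test $c$ gives $|\mathbb Eu|\le\varepsilon^2$. Since $\xi$ is binary, (3.1) yields
$$\Psi_c(\xi)=2F(\xi)+\mathbb E_{i\sim j}u_iu_j-\mu\,\mathbb Eu^2\le2\gamma+\varepsilon^4 .$$
By convexity, $2F(x)+W_c=\Psi_c(x)\le\Psi_c(\xi)+7\varepsilon^2$. ∎

### 3.3. Rounding and the Global Guarantee

We use both threshold rounding and independent rounding. The idea that expansion limits the loss of independent rounding comes from [2, 3].

**Lemma 3.5.** *If $\sum_id_i^2h(x_i)\le\varepsilon^2$ and $\bar s>2\varepsilon$, one can find in polynomial time a nonempty proper set $S$ with*
$$(\bar s-2\varepsilon)\,\varphi_D(S)\le F(x)+C/2 .$$

*Proof.* Include each $i$ in $S$ independently with probability $x_i$. An arc $j\to i$ enters $S$ with probability
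$$x_i(1-x_j)=(x_i-x_j)_++K(x_i,x_j).$$
Thus $\mathrm{cut}^-(S)$ has mean $F(x)+C/2$. The function
$$\tilde N(S)=\bar s-\varepsilon-(\mathrm{Vol}(S)-s)^2/\varepsilon$$
is strictly less than $\bar s-|\mathrm{Vol}(S)-s|\le N(\mathbf 1_S)$, and its mean is at least $\bar s-2\varepsilon>0$. In particular, $S$ is nonempty and proper with positive probability. By strong connectivity, the ratio $r$ of the two means is positive.

The quadratic polynomial $\mathrm{cut}^-(S)-r\tilde N(S)$ has mean zero. The method of conditional expectations finds a set on which it is nonpositive. For this set, $0\le\tilde N(S)<N(\mathbf 1_S)$ and $\varphi_D(S)\le r$. ∎

The algorithm searches for a point that passes its own tests. Since $\xi$ is unknown, it tries every correction. This is the potential argument behind weak regularity [7, 15], carried out inside a sublevel set of $F$.

**Algorithm 1.**

1. Record the set $S_0$ of Lemma 3.2.
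2. Let $w_{\min}$ be the least arc weight. For each $\gamma=w_{\min}(1+\varepsilon)^j\le1$, where $j=0,1,\dots$, do the following.
   - Let $\Pi_\gamma$ be the projection onto $\{x\in[0,1]^V:F(x)\le\gamma\}$.
   - Put $L_0=\{\mathbf 0\}$. For $0\le k<\lceil\varepsilon^{-4}\rceil$, put
   $$L_{k+1}=\{\Pi_\gamma(x\pm\varepsilon^2v):x\in L_k,\ v\in T(x)\}.$$
   - For each $x$ in these lists, record its nonempty proper threshold sets. Also record the set of Lemma 3.5 when that lemma applies.
3. Return the recorded set of least conductance.

*Proof of Theorem 3.1.* With one auxiliary variable per arc, each projection is a rational convex quadratic program. It can be solved exactly in polynomial time [10]. The depth is constant, so the algorithm is polynomial for fixed $\varepsilon$.

By Lemma 3.2, we may assume $N(\xi)>s_0$. Consider a value $\gamma\in[F(\xi),(1+\varepsilon)F(\xi)]$ used by the algorithm. Suppose $|\langle v,\xi-x\rangle|>\varepsilon^2$ for some $v\in T(x)$. Since $\|v\|\le1$, one of the two signs gives
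$$\|\xi-\Pi_\gamma(x\pm\varepsilon^2v)\|^2\le\|\xi-(x\pm\varepsilon^2v)\|^2<\|\xi-x\|^2-\varepsilon^4 .$$
The initial squared distance is at most $1$. Hence some listed $x$ satisfies the hypothesis of Lemma 3.4. For small $\varepsilon$, it has $\bar s\ge s_0/2>2\varepsilon$.

Let $a$ be the conductance of the output. The two roundings give
$$F(x)\ge a(1-D)\bar s,\qquad F(x)+C/2\ge a(\bar s-2\varepsilon).\tag{3.2}$$
If $D\le(1+\varepsilon)\omega$, then $\gamma\ge F(x)\ge a(1-\omega-\varepsilon)\bar s$.

Otherwise, put $\theta=1-\omega/D$ and $\Delta=2(\gamma-F(x))+8\varepsilon^2$. Lemmas 3.3 and 3.4 give
$$\Delta\ge C-\mu H,\qquad\Delta\ge\mu H(D/\omega-1).$$
Consequently $C\le\Delta+\Delta\omega/(D-\omega)=\Delta/\theta$. The second inequality also gives $\Delta\ge\mu\omega\bar s\varepsilon/4$, so $8\varepsilon^2=O(\varepsilon)\Delta$. It follows that $\gamma-F(x)\ge(1-O(\varepsilon))\theta C/2$. Using (3.2) and $(1-\theta)D=\omega$, we obtain
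$$\begin{aligned}\gamma&\ge(1-O(\varepsilon))\big[(1-\theta)F(x)+\theta(F(x)+C/2)\big]\\&\ge(1-O(\varepsilon))\,a\,\big[(1-\omega)\bar s-2\varepsilon\big].\end{aligned}$$

In both situations, $F(\xi)\ge(1-O(\varepsilon))\,a(1-\omega)N(\xi)$. This is the claimed ratio. ∎

## 4. Examples

### 4.1. The Directed Stochastic Block Model

The synthetic digraphs of [14] have equal edge probabilities within and between blocks. They are therefore orientations of $G(n,p)$. Our guarantee holds even when an adversary chooses the orientation.

**Corollary 4.1.** *For every $\varepsilon>0$ there is a polynomial-time algorithm with the following property. If $p\ge2\ln n/n$, then with probability $1-o(1)$ over $G(n,p)$, the algorithm has ratio $1+\varepsilon$ on every orientation of the sampled graph.*

*Proof.* With probability $1-o(1)$, the graph is connected and its nontrivial random walk eigenvalues have absolute value $O((np)^{-1/2})$ [9]. Apply the upper bound in Theorem 1.1(1) with a sufficiently small constant $\mu=\nu$. ∎

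### 4.2. Local Optima in Tournaments

Optimality under single-vertex moves gives no constant ratio, even when the symmetrization is complete.

**Example 4.2.** Let $k\ge7$ be odd, and let $B_1,B_2,B_3$ be regular tournaments on $k$ vertices each. Direct all arcs between blocks toward the larger index, except for one arc from $B_3$ to $B_1$ and a perfect matching from $B_3$ to $B_2$. Omitting the common factor $1/(3k-1)$, the conductances of $B_1$ and $S=B_1\cup B_2$ are $1/k$ and $(k+1)/k$.

Moving one vertex across $S$ creates at least $(k-1)/2\ge3$ entering arcs. Moving a vertex in removes at most two entering arcs and lowers the denominator. Moving a vertex out removes at most one, which gives in-conductance at least $(k+3)/(k+1)>(k+1)/k$. After either move, $\mathrm{cut}^+\ge2k^2-4k\ge k+3$. Thus $S$ is a strict local optimum whose conductance is at least $k+1$ times the optimum.

## 5. Conclusion and Outlook

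Expansion of the symmetrization limits how hard digraph conductance can be. Assuming $\mathrm P\ne\mathrm{NP}$, we found the exact threshold under a conductance promise and in two ranges of spectral promises. In each case it is the ratio between the obvious cut and the hidden cut in the construction of Section 2.

The exact value remains open for $\nu=\mu$, and for one-sided gaps with $\lambda^2+\lambda^3<1$. Our lower bounds use weights, and we do not know the thresholds for unweighted digraphs. The exponent in the running time of Algorithm 1 grows quickly with $1/\varepsilon$. It would be useful to reach the same guarantees with steps as cheap as those of DSI.

## Appendix A. Proof of Lemma 3.3

Let $m$ be a median of $x$ under $d$, chosen among its entries, and write $N=N(x)=\mathbb E|x-m|$. Replacing $x$ by $\mathbf 1-x$ preserves $N,\bar s,H,C$ and $W_c$. We may therefore assume $m\le1/2$.

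Split the probability space into a *lower half*, where $x\le m$, and an *upper half*, where $x\ge m$. Each half has mass $1/2$, after dividing an atom if necessary. Then
$$s-N=2\,\mathbb E[x;\text{lower}],\qquad1-s-N=2\,\mathbb E[1-x;\text{upper}].$$
Both quantities are positive because $D>0$. In particular, $m>0$. The first assertion of the lemma follows from
$$H\ge\tfrac12\mathbb E[x;\text{lower}]=(s-N)/4\ge D\bar s/4 .$$

Define
$$\sigma^2=m(1-m),\qquad\psi_i=\min\Big\{\frac{x_i}m,\frac{1-x_i}{1-m}\Big\}\in[0,1].$$
Since $K(a,b)=a(1-b)$ for $a\le b$,
$$K(x_i,x_j)\ge\sigma^2\psi_i\psi_j.\tag{A.1}$$
With $r=m$ on the lower half and $r=1-m$ on the upper half,
$$h(x)=\sigma^2\psi+r^2\psi(1-\psi).\tag{A.2}$$

Put $p=\mathbb E[\psi;\text{lower}]$, $q=\mathbb E[\psi;\text{upper}]$ and $g=p+q$. Then $0<p,q\le1/2$ and $s=1/2-q+mg$. From $D=\min\{1-N/s,\ 1-N/(1-s)\}$ we get $D=\min\{D_1(m),D_2(m)\}$, where
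$$D_1(t)=\frac{4tp}{1-2q+2tg},\qquad D_2(t)=\frac{4(1-t)q}{1-2p+2(1-t)g}.$$
On $(0,1)$, the function $D_1$ is nondecreasing and $D_2$ is nonincreasing. Both equal $4pq/g$ at $m_0=q/g$. Hence
$$D\le4pq/g\le g.\tag{A.3}$$

### A.1. Case (a)

Take $c=\mathbf 1$, and put $\chi=\mu/(\mu+\nu)\le7/16$. By (A.2),
$$\chi h(x)+(1-\chi)\sigma^2\psi^2=\sigma^2\psi+\big(\chi r^2-(1-\chi)\sigma^2\big)\psi(1-\psi).$$
The coefficient in parentheses is $m(m+\chi-1)\le0$ on the lower half and $\sigma^2(\chi/m-1)$ on the upper half. Cauchy–Schwarz gives $\mathbb E[\psi(1-\psi);\text{upper}]\le q(1-2q)$. Therefore
$$\chi H+(1-\chi)\sigma^2\mathbb E\psi^2\le\sigma^2B(m),\qquad B(t):=g+(\chi/t-1)_+\,q(1-2q).\tag{A.4}$$

We claim that $D\,B(m)\le g^2$. First,
$$\begin{aligned}\frac{4pq}gB(m_0)&=4m_0(1-m_0)\,g^2\big(1+(\chi-m_0)_+(1-2q)\big)\\&\le g^2\big(1-(1-2m_0)^2+(\chi-m_0)_+\big)\le g^2,\end{aligned}\tag{A.5}$$
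where the last step uses $(1-2m_0)^2-(7/16-m_0)=(2m_0-3/4)^2$.

If $m\ge\chi$, the claim follows from (A.3). If $m\ge m_0$, it follows from (A.3) and (A.5), because $B$ is nonincreasing. Suppose then that $m<\min\{m_0,\chi\}$. For $0<t\le\chi$, the inequality $D_1(t)B(t)\le g^2$ is equivalent to
$$4p\big(tg+(\chi-t)q(1-2q)\big)\le g^2(1-2q+2tg).$$
Both sides are affine in $t$. The inequality holds at $t=0$, since $4pq\le g^2$. It also holds at $t=\min\{m_0,\chi\}$: use (A.5) if $m_0\le\chi$, and use $D_1(\chi)\le D_1(m_0)\le g=B(\chi)$ otherwise. It therefore holds at $t=m$, which proves the claim.

The claim and (A.4) give
$$D\big(\mu H+\nu\sigma^2\mathbb E\psi^2\big)\le(\mu+\nu)\sigma^2g^2 .$$
By (A.1) and (3.1), $C\ge\sigma^2\big((1+\nu)g^2-\nu\mathbb E\psi^2\big)$. Hence
$$\omega C\ge(\mu+\nu)\sigma^2g^2-\omega\nu\sigma^2\mathbb E\psi^2\ge D\mu H+(D-\omega)\nu\sigma^2\mathbb E\psi^2\ge D\mu H .$$
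This gives $W_{\mathbf 1}=C-\mu H\ge\mu H(D/\omega-1)$.

### A.2. Case (b)

Put $z=1-\omega=\lambda\omega$. The assumption $\lambda^2+\lambda^3\ge1$ is equivalent to $\mu\le z\omega$. It also implies $\mu<1/4<z<1/2$.

**Small median: $m\le z$.** Take $c=\mathbf 1$. Since $D>\omega$, we have $N<z\bar s\le1/4$.

Let $y_i\in[0,1/2]$ be the distance from $x_i-m$ to the nearest integer. Then $h(|x_i-x_j|)$ equals either $h(y_i+y_j)$ or $h(|y_i-y_j|)$. The first exceeds the second by $2\min\{y_i,y_j\}(1-2\max\{y_i,y_j\})\ge0$. Using $h(a)+h(b)-2K(a,b)=h(|a-b|)$, we obtain
$$H-C\le\mathbb Ey-\tfrac12\mathbb E_{i\sim j}(y_i+y_j)^2 .$$
The subtracted term is at least $\mathbb Ey^2$, and also at least $2(\mathbb Ey)^2$. Averaging these bounds with weights $\lambda$ and $\mu$ gives
$$H-C\le\lambda\,\mathbb Eh(y)+\mu\big(\mathbb Ey-2(\mathbb Ey)^2\big).$$
Now $\mathbb Eh(y)=N-\mathbb E(x-m)^2$ and $\mathbb Ey\le N\le1/4$. With $f(t)=t-2\mu t^2$, it follows that $H-C\le f(N)-\lambda\mathbb E(x-m)^2$. Therefore
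$$W_{\mathbf 1}\ge\lambda\big(s(1-2m)+m^2\big)-f(N)\ge\lambda\big(\bar s(1-2m)+m^2\big)-f(N).$$

The first term on the right is at least $f(z\bar s)$. Indeed, their difference divided by $\lambda$ is
$$(\bar s-m)^2+\bar s(z-\bar s)+2z(1-2z)\bar s^2 .$$
This is nonnegative if $\bar s\le z$. If $\bar s>z$, it is at least its value at $m=z$, which is $z(1-2\bar s)\big(z-(1-2z)\bar s\big)\ge0$.

Finally, $f'\ge\lambda$ on $[0,1/4]$ and $H\le\bar s$. Thus
$$W_{\mathbf 1}\ge f(z\bar s)-f(N)\ge\lambda(z\bar s-N)=z\bar s\,(D/\omega-1)\ge\mu H(D/\omega-1).$$

**Large median: $z<m\le1/2$.** Take $c_i=\min\{1,\omega/\psi_i\}$, with $c_i=1$ if $\psi_i=0$. Put $u_i=c_i\psi_i/\omega\in[0,1]$. By (A.1) and $u_iu_j\ge u_i+u_j-1$,
$$\frac{W_c}{\sigma^2\omega^2}\ge\mathbb E\Big[2u-\frac{\mu c^2h(x)}{\sigma^2\omega^2}\Big]-1.\tag{A.6}$$
We show that the bracket is at least $\psi/\omega$ pointwise. Equation (A.2) gives $h(x)/\sigma^2\le\psi(1-(1-m)\psi)/m$, and we have $\mu\le m\omega$.

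- If $\psi\le\omega$, the bracket is at least $2\psi/\omega-\mu\psi/(m\omega^2)\ge\psi/\omega$.
- If $\psi\ge\omega$, it is at least $2-(\mu/m)(1/\psi-1+m)$. This function is concave in $\psi$. It is at least $1$ at $\psi=\omega$ and equals $2-\mu=1/\omega$ at $\psi=1$. It is therefore at least $\psi/\omega$ on $[\omega,1]$.

By (A.6) and (A.3), $W_c\ge\sigma^2\omega^2(D/\omega-1)$. Since $\sigma^2\ge z\omega\ge\mu$ and $\omega^2\ge1/4\ge H$, the lemma follows. ∎
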